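# An algorithm for minimizing submodular functions by comparisons in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is described which finds, with probability at least 2/3, an exact minimizer of an arbitrary real-valued submodular function on $n$ elements. The only question it asks about the function is which of two sets has the smaller value. Its total running time is $2^{O(\log^{16}n)}$, whatever the values are.

The algorithm can be used for finding a minimum $s$–$t$ cut from comparisons of cuts, for arbitrary nonnegative real capacities. It also solves the 0–1 Edmonds–Giles problem from comparisons of slacks, provided that the intersecting family and a feasible 0–1 solution are given.

## 0. Introduction

In [10] Frank reduced the 0–1 Edmonds–Giles problem to minimizing submodular functions. The only general method then available was the ellipsoid algorithm of Grötschel, Lovász and Schrijver [11], and he asked for a combinatorial one confined to integer arithmetic. Combinatorial algorithms were given by Schrijver [16] and by Iwata, Fleischer and Fujishige [13]. Iwata [12] then showed that it is enough to add, subtract and compare function values.

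One may ask whether any arithmetic on the values is needed. The minimizers depend only on the order in which the function puts the subsets. Can they be computed from that order?

Cohen-Addad et al. [5] studied this question for linear objectives. They proved that polynomially many comparisons suffice over any set system, though the computation may take exponential time. They also gave efficient algorithms in special cases, among them minimum cuts of simple graphs. Fox and Woodruff [9] showed that a nontrivial minimizer of a *symmetric* submodular function can be found with $O(n^3)$ comparisons. Comparisons have also been used for learning [3] and approximately maximizing [19] submodular functions. For general submodular minimization we know of no published quasi-polynomial bound.

Our purpose is to prove such a bound for the whole computation, not only for the number of comparisons. We assume no symmetry, no integrality and no bound on the number of distinct values. The algorithm is randomized and may err. Whether polynomial time is possible remains open.

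The usual methods need subgradients of the Lovász extension, and comparisons do not determine these (see [5]). We deal with this in two parts.

In Sections 2 and 3 we suppose that the values have been estimated with relative error $1/\log^7 n$. We combine valid inequalities so that their unknown parts cancel. This gives a cutting plane at a given point, using cutting planes at points whose estimated value is twice as large. The recursion has logarithmic depth.

In Sections 4 and 5 the estimates are supplied by guessing. Submodularity shows that only quasi-polynomially many guesses have to be tried. Section 6 passes from approximate to exact minimization, and Section 7 gives the applications.

Several devices are borrowed. The dyadic perturbation is the binary tree mechanism of differential privacy [4, 7], and Lemma 4 is a discrete form of Stein's integration by parts. Multiplying a valid inequality by a nonnegative function of the unknowns comes from lift-and-project methods [15]. The interpolation in Lemma 8 is that of Baker and Pixley [2]. Section 6 adapts the ring family framework of [13, 6].

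## 1. Preliminaries

Let $V$ be a set of $n$ elements. A *ring family* is a nonempty family of subsets of $V$ closed under union and intersection. It is given by its least member, its greatest member, and the pairs $u,v$ such that every member containing $u$ contains $v$. A function $f$ on it is *submodular* if always $f(X)+f(Z)\ge f(X\cap Z)+f(X\cup Z)$. A *comparison* returns the sign of $f(X)-f(Z)$. The words *lowest* and *highest*, applied to sets, refer to $f$.

**Theorem 1.** *Let $f$ be a real-valued submodular function on a given ring family on $V$. There is a randomized algorithm which accesses $f$ only by comparisons, runs in time $2^{O(\log^{16}n)}$, and returns a minimizer with probability at least $2/3$.*

Time is counted in bit operations and comparisons. The error probability can be reduced by repeating the algorithm and keeping the lowest answer. We have not tried to optimize the exponent.

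We assume throughout that $n$ exceeds a suitable constant, and put
$$\lambda=\lceil\log_2 n\rceil,\qquad \varepsilon=n^{-4},\qquad \theta=\lambda^{-7}.$$
Until Section 6 the ring family is $2^V$ and $f$ is not constant. Comparisons are unaffected by an increasing affine change of $f$, so we may suppose that $\min f=0$ and $\max f=1$. Let $y$ be the incidence vector of a fixed minimizer.

We need a version of the Lovász extension [14] on all of $\mathbb R^V$. Given $x\in\mathbb R^V$, list the elements as $e_1,\dots,e_n$ so that the numbers $x_j=x(e_j)$ are nonincreasing, breaking ties in a fixed order. The sets $S_j=\{e_1,\dots,e_j\}$, $0\le j\le n$, form the *chain* of $x$. Put $x_0=\max(1,x_1)$ and $x_{n+1}=\min(0,x_n)$. For any set function $\varphi$ define
$$\hat\varphi(x)=\sum_{j=0}^n (x_j-x_{j+1})\,\varphi(S_j).\tag{1}$$
This is a continuous extension of $\varphi$. The coefficients in (1) are nonnegative, and their sum lies between $1$ and $1+2\|x\|_\infty$. On the box $[-1,2]^V$ the sum is at most $3$.

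Freeze the ordering and the choices made in $x_0$ and $x_{n+1}$, choosing the constant in case of a tie. Then (1) becomes an affine function, the *piece* of $\hat\varphi$ at $x$. Denote its gradient by $\nabla\hat\varphi(x)$. It depends linearly on the values of $\varphi$ on the chain of $x$. If $0\le\varphi\le1$, then $\|\nabla\hat\varphi(x)\|_\infty\le1$.

**Lemma 2.** *The function $\hat f$ is convex, and each of its pieces is everywhere at most $\hat f$.*

**Proof.** Rearranging (1) gives
$$\hat f(x)=f(\emptyset)x_0-f(V)x_{n+1}+\sum_{j=1}^n\bigl(f(S_j)-f(S_{j-1})\bigr)x(e_j).$$
By Edmonds' greedy theorem [8], the nonincreasing ordering maximizes the last sum among all orderings. Since $f(\emptyset),f(V)\ge0$, each of the three terms is a maximum of affine functions. A piece selects one affine function from each. □

We use two standard deterministic procedures. Each makes $T$ successive choices and receives an arbitrary loss vector after each choice.

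* *Multiplicative weights* [1] chooses probability vectors on $L$ indices. For losses in $[-B,B]$, its average loss exceeds that of any fixed index by at most $O(B\sqrt{\log(2L)/T})$.
* *Online gradient descent* [18] chooses points $m\in[-2,2]^V$ and suffers losses $\langle q,m\rangle$. If always $\|q\|_\infty\le B$, its average loss exceeds that of any fixed point of the box by at most $O(nB/\sqrt T)$.

## 2. Estimates

An *estimate* is a function $g:2^V\to[\varepsilon,1]$ whose values belong to a known list of distinct rationals $\gamma_1,\dots,\gamma_K$ of polynomial length, where $K=O(\lambda^8)$. It need not be submodular or order the sets as $f$ does. A set $X$ is *accurate* if
$$g(X)\le f(X)\le(1+\theta)g(X).$$
A minimizer of $f$ is not accurate. The main step is to show that some inaccurate set can actually be found.

**Theorem 3.** *Suppose an estimate $g$ can be evaluated. With $2^{O(\lambda^2)}$ operations, evaluations of $g$ and comparisons, one can produce a list of sets which contains an inaccurate set with probability at least $1/2$.*

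This section prepares the proof. For $1\le i\le K$ and real $t$ put
$$g_{it}(X)=\begin{cases}\gamma_i&\text{if } g(X)=\gamma_i\text{ and } f(X)>t,\\ 0&\text{otherwise.}\end{cases}$$
Let $M_i$ denote the mean over $t$ uniform in $[\gamma_i,(1+\theta)\gamma_i]$. For every accurate $X$,
$$f(X)=g(X)+\theta\sum_i M_i\,g_{it}(X).\tag{2}$$
The algorithm cannot compute these means. It can, however, sort the sets it has seen, and so list all the ways in which a threshold $t$ can divide them.

Put
$$T=n^{60},\qquad d=183\lambda,\qquad s=24\theta d,\qquad \alpha=2^{-\lambda^2},\qquad R=\lambda^2/\alpha .$$
Let $\zeta$ be a random integer in $[-R,R]$ whose probabilities $P_j$ are proportional to $(1-\alpha)^{|j|}$, and let $\eta=\alpha s\zeta$. Summing the geometric series gives $P_j\le\alpha(1-\alpha)^{|j|}$. Hence
$$|\eta|\le s\lambda^2,\qquad \Pr(|\eta|\ge r)\le2e^{-r/s}\quad(r\ge0).\tag{3}$$

**Lemma 4.** *If $0\le\varphi\le1$, $\|z\|_\infty\le n$ and $\|u\|_\infty\le2$, then*
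$$\mathbb E\,\langle\nabla\hat\varphi(z+\eta u),u\rangle\ \ge\ -\frac1s\,\mathbb E\,\hat\varphi(z+\eta u)-n^4\alpha .$$

**Proof.** Put $H(j)=\hat\varphi(z+\alpha sju)\ge0$. For $j>-R$ we have $P_{j-1}\ge(1-\alpha)P_j$. Therefore
$$\mathbb E\,\frac{H(\zeta+1)-H(\zeta)}{\alpha s}=\sum_j\frac{P_{j-1}-P_j}{\alpha s}H(j)\ \ge\ -\frac{\mathbb E H(\zeta)}s-\frac{P_{-R}H(-R)}{\alpha s}.$$
The last fraction is $O(n^2\alpha)$.

Along the line $z+\mathbb Ru$, consider the pairwise differences among the $n$ coordinates and the constants $0,1$. The difference quotient at $j$ equals $\langle\nabla\hat\varphi(z+\alpha sju),u\rangle$ unless a nonconstant difference vanishes on the closed step from $j$ to $j+1$. There are at most $(n+2)^2$ such $j$, each of probability at most $\alpha$. Both quantities are always at most $2n$ in absolute value. So replacing one by the other costs $O(n^3\alpha)$. □

A *state* consists of the following data:

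* a partition of the real line into at most $2^{d-1}$ consecutive intervals, called *cells*, closed on the left and cut at values of $f$;
* for each $i$, a probability vector $(a_{ic})$ on the cells $c$;
* for each $i$ and $c$, a vector $m_{ic}\in[-2,2]^V$.

Number the cells from left to right, and let $I$ range over the dyadic subintervals of $\{1,\dots,2^{d-1}\}$. Each cell belongs to $d$ of these. Each initial segment is a disjoint union of at most $d$ of them.

A *sample* is a family of independent copies $\eta_{iI}$ of $\eta$. It determines
$$\xi_{ic}=\sum_{I\ni c}\eta_{iI},\qquad N=\sum_{i,c}\xi_{ic}\,a_{ic}m_{ic}.$$
We also write $\xi_{it}$ and $m_{it}$ when $t$ lies in the cell $c$. By (3), $|\xi_{ic}|\le ds\lambda^2\le1$, and so $\|N\|_\infty\le2K$.

A *selection* chooses a threshold $t(i,c)\in c$ for every $i$ and $c$. For a point $x\in[-1,2]^V$, a state, a sample and a selection, put
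$$D=\theta\sum_{i,c}a_{ic}\,\bigl\langle\nabla\hat g_{i,t(i,c)}(x+N),\,m_{ic}\bigr\rangle .$$

**Lemma 5.** *For every fixed selection, $\mathbb E D\ge-\frac1{24}\mathbb E\,\hat g(x+N)-n^{-5}$.*

**Proof.** Put $u_{iI}=\sum_{c\in I}a_{ic}m_{ic}$. Then $\|u_{iI}\|_\infty\le2$ and $N=\sum\eta_{iI}u_{iI}$.

If $g(X)=\gamma_i$, the cells $c$ with $t(i,c)<f(X)$ form an initial segment. Split it into at most $d$ dyadic intervals. Let $\varphi_{iI}(X)=\gamma_i$ if $g(X)=\gamma_i$ and $I$ is one of these intervals, and let $\varphi_{iI}(X)=0$ otherwise. Then $\sum_{i,I}\varphi_{iI}\le d\,g$. By linearity in the set function,
$$D=\theta\sum_{i,I}\langle\nabla\hat\varphi_{iI}(x+N),u_{iI}\rangle .$$
Apply Lemma 4 to each term, holding all variables but $\eta_{iI}$ fixed. We obtain
$$\mathbb ED\ge-\frac{\theta d}{s}\,\mathbb E\,\hat g(x+N)-K2^dn^4\alpha ,$$
and the lemma follows. □

A *batch* consists of $T$ independent samples together with their negatives. Write $\operatorname{Av}$ for the average over a batch. The batch is *regular* if
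$$\Bigl|\sum_iM_i\,\xi_{it}\Bigr|\le\frac1{15}\quad\text{for each of its samples,}\tag{4a}$$
$$\operatorname{Av}D\ge-\frac1{24}\operatorname{Av}\hat g(x+N)-\frac\varepsilon8\quad\text{for every selection.}\tag{4b}$$

**Lemma 6.** *For any $x\in[-1,2]^V$ and any state, a batch is irregular with probability at most $\exp(-\Omega(\lambda^{5/2}))$.*

**Proof.** The sum in (4a) equals $\sum b_{iI}\eta_{iI}$, where $b_{iI}$ is the probability that a uniform $t\in[\gamma_i,(1+\theta)\gamma_i]$ falls in a cell of $I$. Thus $0\le b_{iI}\le1$ and $\sum b_{iI}^2\le\sum b_{iI}=Kd$.

By (3), $\mathbb E e^{|\eta|/(2s)}\le3$. Since $\eta$ is symmetric, it follows that $\mathbb Ee^{\beta\eta}\le1+12\beta^2s^2$ for $|\beta|\le1/(2s)$. A sample therefore violates (4a) with probability at most
$$2\exp(-\beta/15+12\beta^2s^2Kd)\qquad\text{for }0\le\beta\le 1/(2s).$$
Here $s=O(\lambda^{-6})$ and $s^2Kd=O(\lambda^{-3})$. Take $\beta=\lambda^{5/2}$ and sum over the batch.

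For (4b), consider the random variables $\hat g(x+N)$ and $\langle\nabla\hat g_{it}(x+N),m_{it}\rangle$. They are bounded by $2n$ in absolute value. For each $i$, at most $2^n+1$ different variables arise as $t$ varies. By Hoeffding's inequality, with probability at least $1-2^{-n}$ all their batch averages are within $n^{-5}$ of their expectations. Lemma 5 then gives (4b) for all selections at once, because $(K+2)n^{-5}\le\varepsilon/8$. □

## 3. Inner algorithm and proof

To *examine* a point means to evaluate $g$ on its chain and to put these sets on the output list of Theorem 3. Call a run *normal* if all sets put on the list are accurate and all batches are regular, including those in recursive calls. The algorithm does not test this condition.

The algorithm averages objects called *moves*. A move $(v,p,q)$ consists of a number $v$, a vector $p$, and vectors $q_{it}$ which are step functions of $t$.

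**Inner algorithm**

*Input.* A rational point $x\in\mathbb R^V$.

*Output.* A vector $w$ with $\|w\|_\infty\le G:=n^{21}$ such that, if the run is normal,
$$\langle w,y-x\rangle\le-1.\tag{5}$$

**Step 0.** If some coordinate of $x$ exceeds $2$, return the corresponding unit vector. If some coordinate is less than $-1$, return minus that unit vector. Otherwise examine $x$ and put $h=\hat g(x)$, so that $\varepsilon\le h\le3$. For every $i$ and every real $t$, start a copy of online gradient descent with current point $m_{it}=0$.

**Step 1.** Perform $T$ *rounds* as follows, and then go to Step 3.

1.1. Cut the line into cells at the values of the sets recorded in earlier rounds of this call. For each $i$, start a new copy of multiplicative weights on these cells. Its current vector is $(a_{ic})$.

1.2. Execute Step 2 exactly $T$ times.

1.3. Give the average of the $T$ vectors $q_{it}$ just obtained to copy $(i,t)$ of gradient descent, and update $m_{it}$.

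**Step 2** (*one move*). Draw a batch for the current state. Examine $x+N$ and $x+5N$ for all its samples.

*Case 1: $\hat g(x+5N)\le2h$ for every sample.* Record the chains of the points $x+N$ and put
$$v=\frac h2,\qquad p=\operatorname{Av}\nabla\hat g(x+N),\qquad q_{it}=\theta\operatorname{Av}\nabla\hat g_{it}(x+N).$$

*Case 2: $\hat g(x+5N)>2h$ for some sample.* Choose one such sample and apply the Inner Algorithm to $x+5N$. Let $w'$ be its output and let $\sigma=\langle w',5N\rangle$. If $\sigma\le1/2$, end the present call and return $2w'$. Otherwise put
$$v=-2h,\qquad p=\frac h\sigma\,w',\qquad q_{it}=15\,\xi_{it}\,p .$$

Once the move is formed, give copy $i$ of multiplicative weights the losses
$$\ell_{ic}=\min_{t\in c}\,\langle q_{it},m_{ic}\rangle .$$

**Step 3.** Let $(\bar v,\bar p,\bar q)$ be the average of all $T^2$ moves. Return $w=8\bar p/h$.

**Lemma 7.** *The Inner Algorithm meets its specification. It uses $2^{O(\lambda^2)}$ arithmetic operations, evaluations and comparisons, whether or not the run is normal.*

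**Proof.** We prove three claims.

**Claim 1.** *The algorithm can be carried out within the stated bound, and $\|w\|_\infty\le G$.*

*Proof.* Each $q_{it}$ changes with $t$ only at values of recorded sets. So at the start of a round, the copies of gradient descent belonging to one $i$ and one cell have received the same inputs, and only one of them is stored. A call records at most $2T^3(n+1)$ sets, so there are at most $2^{d-1}$ cells. Sorting the recorded sets gives the cells, the step functions and the minima $\ell_{ic}$. No value of $f$ is needed.

A call does polynomially much work of its own, apart from sampling $\eta$, which takes $2^{O(\lambda^2)}$ steps. It makes at most $T^2$ recursive calls. Along nested calls $h$ more than doubles, and it stays in $[\varepsilon,3]$ as long as the point is in the box. Hence the recursion has depth at most $\log_2(6/\varepsilon)$. This gives the bound on the work.

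If the recursion below a call has depth $j$, induction gives $\|w\|_\infty\le16^j\cdot8/\varepsilon$. Indeed, $\|p\|_\infty\le1$ in Case 1 and $\|p\|_\infty\le2h\|w'\|_\infty$ in Case 2. Finally $(6/\varepsilon)^4\cdot8/\varepsilon\le G$. □

Suppose from now on that the run is normal and, by induction, that the recursive calls satisfy (5). A vector returned in Step 0 satisfies (5) because $0\le y\le1$. In Case 2 we have
$$\langle w',y-x\rangle\le\sigma-1,\tag{6}$$
so a vector returned there also satisfies (5). It remains to consider Step 3.

**Claim 2.** *Every move satisfies*
$$v+\Bigl\langle p+\sum_iM_i\,q_{it},\ y-x\Bigr\rangle\le0,\tag{7}$$
$$v+\sum_{i,c}a_{ic}\ell_{ic}\ge h/4.\tag{8}$$

*Proof.* Consider Case 1. By accuracy, $h\le\hat f(x)\le3h$, and $\hat f(x+5N)\le3h$ for each sample. Let $A$ be the piece of $\hat f$ at $x+N$. By Lemma 2,
$$5\hat f(x+N)=4A(x)+A(x+5N)\le4A(x)+3h .$$
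The batch is symmetric, so convexity gives $\operatorname{Av}\hat f(x+N)\ge\hat f(x)\ge h$. Hence $\operatorname{Av}A(x)\ge h/2=v$. By (2), the gradient of $\operatorname{Av}A$ is $p+\sum_iM_iq_{it}$. Since $A(y)\le\hat f(y)=0$, we obtain (7).

Next choose a selection attaining the minima $\ell_{ic}$. For this selection $\sum a_{ic}\ell_{ic}=\operatorname{Av}D$. By accuracy and convexity, $\hat g(x+N)\le\hat f(x+N)\le3h$. So (4b) gives $\operatorname{Av}D\ge-h/8-\varepsilon/8\ge-h/4$, which proves (8).

Consider Case 2. Here $p+\sum_iM_iq_{it}=Wp$, where $W=1+15\sum_iM_i\xi_{it}$. By (4a), $0\le W\le2$. By (6), $\langle p,y-x\rangle\le h$. These give (7). Moreover $q_{it}$ is constant on each cell, so
$$\sum_{i,c}a_{ic}\ell_{ic}=15\langle p,N\rangle=3h,$$
and (8) follows. □

**Claim 3.** *The vector returned in Step 3 satisfies* (5).

*Proof.* We have $\|q_{it}\|_\infty\le90G$ and $|\ell_{ic}|\le180nG$. Since $T=n^{60}$, every copy of either procedure of Section 1 has average excess loss at most $n^{-6}$.

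Fix arbitrary reals $t_1,\dots,t_K$. In a given round, compare copy $i$ of multiplicative weights with the cell containing $t_i$. By (8), the average of
$$v+\sum_i\langle q_{it_i},m_{it_i}\rangle$$
over the moves of that round is at least $h/4-Kn^{-6}$.

Now average over the rounds, and compare copy $(i,t_i)$ of gradient descent with the point $y-x\in[-2,2]^V$. This gives
$$\bar v+\sum_i\langle\bar q_{it_i},y-x\rangle\ge h/4-2Kn^{-6}\ge h/8 .$$
As this holds for all $t_1,\dots,t_K$, it remains true when $\bar q_{it_i}$ is replaced by $M_i\bar q_{it}$. Subtracting it from the average of (7), we get $\langle\bar p,y-x\rangle\le-h/8$. □

This proves Lemma 7. □

**Proof of Theorem 3.** Start at $x=0$. Repeat the following $2n^2G^2+1$ times: apply the Inner Algorithm, and replace $x$ by $x-w/(nG^2)$.

If the run is normal, (5) shows that each step decreases $\|x-y\|_2^2$ by at least $1/(nG^2)$. This is impossible, since that quantity starts at no more than $n$. So the run is never normal. Only $2^{O(\lambda^2)}$ batches are drawn, and by Lemma 6 all are regular with probability $1-o(1)$. In that event the list contains an inaccurate set.

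For the bit complexity, keep the iterates $a_{ic}$ and $m_{it}$, and the outer iterate $x$, to $n$ binary digits, with $(a_{ic})$ still a probability vector. The lemmas of Section 2 hold for every state. Rounding therefore affects only the excess losses and the decrease just computed, by exponentially small amounts. The law of $\eta$ can be tabulated to the same precision, at an exponentially small cost in probability. Everything else is computed exactly. The lengths of the numbers grow by a polynomial factor per level of recursion, so they are $2^{O(\lambda^2)}$. □

## 4. Rulers

To guess an estimate we need a short list of sets whose values leave no large relative gaps. Put
$$k=10\lambda^7,\qquad \rho=1+1/k,$$
so that $\rho^5\le1+\theta$. Two sets *agree* on $J$ if their intersections with $J$ are equal.

**Lemma 8.** *Let $X\subseteq V$. Suppose that for every $J$ with $|J|\le2k+1$ we are given a set $Z_J$ agreeing with $X$ on $J$. In time $n^{O(k)}$ one can construct, by comparisons, a list of sets with the following property. Whenever*
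$$\max_Jf(Z_J)\le\tau<f(X),$$
*some member of the list has its value in $(\tau,\rho\tau]$.*

We call this list a *ruler* for $X$.

**Proof.** Let $V=\{1,\dots,n\}$. For $i=0,\dots,n$ and $|J|\le2k+1$ we construct a set $Z^i_J$ agreeing with $X$ on $\{1,\dots,i\}\cup J$. Start with $Z_J^0=Z_J$.

To define $Z_J^{i+1}$, put $J'=J\cup\{i+1\}$. If $|J'|\le2k+1$, take $Z^i_{J'}$. Otherwise consider the $2k+2$ sets $Z^i_{J'-e}$, $e\in J'$, and let $W_j$ consist of the elements lying in at least $j$ of them. At each element of $\{1,\dots,i\}\cup J'$, at most one of these sets disagrees with $X$. Hence the $2k$ sets $W_2,\dots,W_{2k+1}$ all agree with $X$ there. Take the lowest of them as $Z_J^{i+1}$.

Convexity of $\hat f$, applied to the mean of the incidence vectors, gives
$$\sum_{j=1}^{2k+2}f(W_j)\le\sum_{e\in J'}f(Z^i_{J'-e}).$$
Since $f\ge0$, it follows that $f(Z_J^{i+1})\le\rho\max_ef(Z^i_{J'-e})$.

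List the sets $Z^i_J$ in order of increasing $i$. The list ends with $X$. Its first member of value greater than $\tau$ has $i>0$, and therefore has value at most $\rho\tau$. □

## 5. Steps of the approximation algorithm

**Theorem 9.** *In time $2^{O(\lambda^{16})}$, using comparisons only, one can find a set $X$ such that $f(X)\le2\varepsilon$ with probability at least $1-2^{-n/2}$.*

A *pattern* is a pair $\pi=(J,P)$ with $P\subseteq J\subseteq V$ and $|J|\le2k+1$. A set $X$ *matches* it if $X\cap J=P$. Let $\Pi=n^{O(k)}$ be the number of patterns.

*Band* $j$ is the interval $(\rho^{-j-1},\rho^{-j}]$. We use the bands with $j\ge0$ and $\rho^{-j}>2\varepsilon$. Their number is $K=O(\lambda^8)$.

The algorithm keeps a family $\mathcal K$, initially all sets of size at most $2k+1$. Thus every pattern is matched in $\mathcal K$. It performs the following *phase* $(\Pi+1)K+2$ times and returns a lowest member of $\mathcal K$.

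**Step 1** (*pivots*).

1.1. For each pattern $\pi$, let $b(\pi)$ be a lowest member of $\mathcal K$ matching it. For any set $X$, let $B(X)$ be a highest one among the sets $b(\pi)$ with $\pi$ matched by $X$. Ties are broken in a fixed way.

1.2. Group the members $X$ of $\mathcal K$ according to $B(X)$. For a highest member of each group, construct a ruler, taking the appropriate sets $b(\pi)$ as the $Z_J$.

1.3. Let $\mathcal P$ consist of these rulers and all the sets $b(\pi)$. Call its members *pivots*. For any $X$, let $r(X)$ be a highest set among $B(X)$ and the pivots of value at most $f(X)$.

**Step 2** (*guesses*). Sort the pivots. For every assignment of bands to them which is consistent with their order, define
$$g(X)=\rho^{-j-2},\quad\text{where } j \text{ is the band assigned to } r(X).$$
This is an estimate, since $g>2\varepsilon/\rho^2\ge\varepsilon$, and it can be evaluated by comparisons. Run the algorithm of Theorem 3 on it $n$ times.

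**Step 3.** Add $\mathcal P$ and all the lists produced in Step 2 to $\mathcal K$.

**Proof of Theorem 9.** There are at most $\Pi$ rulers in a phase. So $|\mathcal P|=n^{O(k)}=2^{O(\lambda^8)}$, however large $\mathcal K$ has become. Step 2 tries at most $(|\mathcal P|+1)^K=2^{O(\lambda^{16})}$ assignments. This gives the time bound.

The pivots have two properties.

(P1) *If $X\in\mathcal K$ and $f(B(X))\le\tau<f(X)$, then some pivot has its value in $(\tau,\rho\tau]$.* This is Lemma 8 for the chosen highest member of the group of $X$.

(P2) *If $X\in\mathcal K$, then some pivot has its value in $[f(X)/\rho,f(X)]$.* Indeed $f(B(X))\le f(X)$, because $X$ matches its own patterns. If $B(X)$ does not serve, apply (P1) with $\tau=f(X)/\rho$.

With probability at least $1-2^{-n/2}$, an inaccurate set is listed for every estimate tried. Assume this, and suppose that every set ever added to $\mathcal K$ has value greater than $2\varepsilon$.

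After Step 1 of a phase, let $\Psi$ be the sum over all patterns $\pi$ of the band index of $b(\pi)$, plus the number of bands met by the values of $\mathcal K\cup\mathcal P$. Then $0\le\Psi\le(\Pi+1)K$, and none of its terms ever decreases.

**Claim.** *$\Psi$ increases from each phase to the next.*

*Proof.* One of the assignments gives every pivot its true band. Let $X$ be an inaccurate set listed for the corresponding estimate, and put $r=r(X)$. If $f(r)/\rho\le f(X)\le\rho^3f(r)$, then $g(X)\le f(X)\le\rho^5g(X)$, and $X$ would be accurate. Two cases remain.

*Case 1: $f(X)<f(r)/\rho$.* Then $r=B(X)=b(\pi)$ for a pattern $\pi$ matched by $X$. Since $X$ is added to $\mathcal K$, the band index of $b(\pi)$ increases.

*Case 2: $f(X)>\rho^3f(r)$.* No pivot has its value in $(f(r),f(X)]$. By (P2), no member of $\mathcal K$ has its value in $(\rho f(r),f(X)]$. Choose a power $\tau$ of $\rho$ with $\rho f(r)\le\tau<\rho^2f(r)$. Then the band $(\tau,\rho\tau]$ is not met by $\mathcal K\cup\mathcal P$.

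In the next phase $X\in\mathcal K$. The value of $B(X)$ has not increased, so it is at most $f(r)\le\tau$. By (P1), a pivot now meets this band. □

The claim contradicts the number of phases, and the theorem follows. □

## 6. Ring families

We now drop the normalization of $f$ and prove Theorem 1. The algorithm keeps a ring family $\mathcal L$ containing a minimizer, initially the given one. Let $\mu$ be the minimum of $f$, and let $\Lambda=\max_{\mathcal L}f-\mu$. These numbers are used only in the proof.

**Lemma 10.** *Given a ring family $\mathcal L'\subseteq\mathcal L$, one can find in time $2^{O(\lambda^{16})}$ a member $Z$ of $\mathcal L'$ such that, with probability at least $1-2^{-n/2}$,*
$$f(Z)\le\min_{\mathcal L'}f+5n^{-3}\Lambda .$$

**Proof.** We use the usual extension to all subsets (see [17, Chapter 49]). Let $U$ be the greatest member of $\mathcal L'$. For $X\subseteq V$, let $\bar X$ be the least member containing $X\cap U$. Put
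$$f'(X)=f(\bar X)+2\Lambda\bigl(|\bar X|-|X\cap U|\bigr).$$
On $\mathcal L'$ the function $f(Z)+2\Lambda|Z|$ is submodular and nondecreasing. Also $\overline{X\cup X'}=\bar X\cup\bar X'$ and $\overline{X\cap X'}\subseteq\bar X\cap\bar X'$. Hence $f'$ is submodular. Its minimum is $\min_{\mathcal L'}f$, and its values lie in an interval of length $(2n+1)\Lambda$.

If $\Lambda>0$, two values of $f'$ are compared by first comparing the integers $|\bar X|-|X\cap U|$ and, in case of a tie, the values $f(\bar X)$. Run the algorithm of Theorem 9 with this rule, and return $\bar X$ for its output $X$. The error is at most $2\varepsilon(2n+1)\Lambda\le5n^{-3}\Lambda$. If $\Lambda=0$ or $f'$ is constant, any output will do, and the time bound is unaffected. □

**Proof of Theorem 1.** Adjoin a symbol $\top$ regarded as belonging to every set and a symbol $\bot$ belonging to none. For $u\in V\cup\{\top\}$ and $v\in V\cup\{\bot\}$ put
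$$\mathcal L_{uv}=\{X\in\mathcal L:\ u\in X,\ v\notin X\}.$$
Call the pair *open* if $\emptyset\ne\mathcal L_{uv}\ne\mathcal L$. Then both $\mathcal L_{uv}$ and $\mathcal L\setminus\mathcal L_{uv}$ are ring families.

While there is an open pair, apply Lemma 10 to every open pair to obtain $Z_{uv}\in\mathcal L_{uv}$. Choose a pair for which $Z_{uv}$ is *highest*, and delete $\mathcal L_{uv}$ from $\mathcal L$. No pair is chosen twice, and at the end $\mathcal L$ has one member. There are $O(n^4)$ applications of Lemma 10, so all succeed with probability at least $2/3$.

We show that in this event a minimizer is kept. This is clear if $\Lambda=0$, so let $\Lambda>0$. For nonempty $\mathcal L_{uv}$, let $X_{uv}$ be a lowest member of it, and put $\mu_{uv}=f(X_{uv})-\mu$. If such a pair is not open, then $\mu_{uv}=0$. Every $X\in\mathcal L$ can be written as
$$X=\bigcup_{u\in X\cup\{\top\}}\ \ \bigcap_{v\in(V\setminus X)\cup\{\bot\}}X_{uv}.$$
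The nonnegative submodular function $f-\mu$ is subadditive under both union and intersection. Hence $\Lambda\le(n+1)^2\max\mu_{uv}$. The chosen pair therefore satisfies
$$\mu_{uv}\ge\frac{\Lambda}{(n+1)^2}-\frac{5\Lambda}{n^3}>0,$$
and no minimizer is deleted. □

## 7. Cuts and the Edmonds–Giles problem

In a digraph, the vertex sets containing $s$ and not $t$ form a ring family, and the capacity leaving a set is submodular. This gives the first application.

**Corollary 11.** *Let a digraph on $n$ known vertices have unknown nonnegative real capacities. From comparisons of $s$–$t$ cuts alone, a minimum $s$–$t$ cut can be found with probability at least $2/3$ in time $2^{O(\log^{16}n)}$.*

For this linear problem, [5] gives a polynomial bound on the number of comparisons, without a corresponding bound on the time.

Finally we return to the problem of [10]. Let $(V,E)$ be a digraph and $\mathcal F$ an intersecting family with $V\in\mathcal F$ and $\emptyset\notin\mathcal F$. Let $b$ be an integer-valued function on $\mathcal F$, submodular on intersecting pairs, with $b(V)=0$. For $x\in\mathbb R^E$, the *slack* of $F\in\mathcal F$ is $b(F)$ minus the net flow of $x$ into $F$. The problem is to maximize a given nonnegative linear objective over the vectors $0\le x\le1$ whose slacks are all nonnegative.

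For vertices $u,v$, the members of $\mathcal F$ containing $v$ and not $u$ form a ring family, if there are any. We assume that these families are given.

**Corollary 12.** *Suppose a feasible 0–1 vector is given and, at any feasible 0–1 vector, the slacks of any two members of $\mathcal F$ can be compared. Then optimal primal and dual solutions can be found, with probability at least $2/3$, in $(|E|+1)^{O(1)}2^{O(\log^{16}n)}$ steps, without evaluating $b$.*

**Proof.** Frank's algorithm [10, Section 5] takes polynomially many steps. It uses $b$ only through an oracle deciding whether some member of slack zero contains $v$ and not $u$. The slack is submodular on the corresponding ring family. Minimize it by Theorem 1 and compare the answer with $V$, whose slack is zero. Repeating each minimization $O(\log(n+|E|))$ times makes all answers correct with probability at least $2/3$. □
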